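# Complexity of Approximate Average-Reward Planning with Bounded Windfalls

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes (MDPs) described by state variables and probabilistic operators are a standard model of planning under uncertainty. With average rewards, policy existence for these concise MDPs is EXP-complete, and Rintanen asked for useful restrictions that lead to PSPACE. We show that for approximate planning it suffices to limit good luck. The *windfall* of a transition is the most by which it can raise the optimal expected total reward. We consider fully observable MDPs with rewards in $[0,1]$ and allow an additive error $\varepsilon$. If all windfalls are promised to be at most $K$, with $K$ and $1/\varepsilon$ in unary, the problem is PSPACE-complete. Losses, probabilities, diameter, mixing time and policy size are unrestricted. For probabilistic STRIPS operators it is enough to bound the *expected* windfall of each action in each state. For operators with independent effects it is not: the problem stays EXP-complete even if every probabilistic action can be undone in one step. The upper bounds come from a reduction to minimum-cost flow. For explicit MDPs with $m$ transitions, numbers of $O(\log m)$ binary digits and windfalls at most $K$, the reduction gives expected time $m^{1+o(1)}(K/\varepsilon)^{O(1)}$.

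## 1 Introduction

An agent that works indefinitely in an uncertain environment is naturally modelled as a Markov decision process (MDP) and judged by its average reward per step. In AI planning the MDP is given concisely. States are valuations of Boolean variables, and actions are operators that change the variables.

Deterministic planning in this representation is PSPACE-complete [Bylander, 1994]. Probabilistic planning with full observability is EXP-complete, both for reaching goals [Littman, 1997] and for average rewards [Rintanen, 2001]. Rintanen closed his paper by asking for useful restricted problems in PSPACE.

The PSPACE upper bounds that we know of remove one of the features that make probabilistic planning interesting. They assume determinism [Papadimitriou and Tsitsiklis, 1987; Bylander, 1994], a polynomial horizon [Littman, 1997], or plans of polynomial size [Littman *et al.*, 1998]. Yet planners built on deterministic search often do well on probabilistic problems [Yoon *et al.*, 2007; Pineda and Zilberstein, 2019]. In reinforcement learning, local quantities have been used to sharpen regret bounds. Examples are the variance of the value function over the outcomes of an action [Maillard *et al.*, 2014] and the travel time between the successors of a state [Bourel *et al.*, 2020].

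In this work we show that a local and one-sided restriction lowers the computational complexity. Assume full observability and rewards in $[0,1]$, and suppose that no transition raises the optimal expected total reward by more than $K$. Then the optimal average reward can be approximated within $\varepsilon$ in space polynomial in the input size, $K$ and $1/\varepsilon$. The assumption holds if whatever can happen by chance in one step can also be brought about on purpose in $K$ expected steps. Bad outcomes may be arbitrarily costly and arbitrarily rare, and good behaviour may follow exponentially long cycles.

The results also separate two operator languages. Rintanen extended probabilistic STRIPS operators (PSOs) with independent effects (EPSOs), and did not determine whether his hardness proofs need the extension. Such languages simulate each other when intermediate steps may be added [Littman, 1997]. We show that for problems whose probabilistic actions can be undone in polynomially many expected steps, approximation is PSPACE-complete with PSOs and EXP-complete with EPSOs.

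The algorithm rests on the observation that a windfall bound turns the optimality inequalities into a covering problem that needs only modest relative accuracy. The quantities in this problem may be exponentially large, so we work with their logarithms. This leads to a short sequence of minimum-cost flow problems. They have exponential size, but can be solved in polynomial space by the matching algorithm of Fenner *et al.* [2016].

The closest earlier algorithms are the primal-dual methods of Wang [2017] and of Jin and Sidford [2020]. These also keep multiplicative weights on state-action pairs, but their iteration counts grow with the mixing time, which can be exponential or infinite here. Our reweighting of outcomes is modelled on the alternating minimization of Csiszár and Tusnády [1984].

Section 2 defines the problems and the restrictions. Section 3 collects the known results that we use. Section 4 contains the theorems and their proofs, and Section 5 discusses what remains open.

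## 2 Probabilistic Planning with Bounded Windfalls

### 2.1 Definition of MDPs

**Definition 1** *An MDP consists of a finite set $S$ of states, an initial state $I$, and a finite nonempty set of applicable actions for each state. Applying $a$ in $s$ gives a reward $r(s,a)\in[0,1]$ and leads to $t$ with probability $p(t\mid s,a)$. All numbers are rational, and the state is always observed.*

We discard the states that are not reachable from $I$. A *choice* is a pair $i=(s,a)$ with $a$ applicable in $s$, and $r_i$ is its reward. A *transition* is a triple $e=(s,a,t)$ with $p(t\mid s,a)>0$. We write $s_e$, $t_e$ and $p_e$ for its source, target and probability. The transitions of choice $i$ form the set $E_i$, and $m$ is the total number of transitions.

A policy selects actions on the basis of the history, possibly at random. Its average reward is the lower limit, as $N\to\infty$, of its expected reward in the first $N$ steps divided by $N$. Let $v$ be the supremum of the average rewards from $I$. Let $V_N(s)$ be the greatest expected total reward in $N$ steps from $s$, so that $V_0=0$ and

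$$V_{N+1}(s)=\max_{a}\Big(r(s,a)+\sum_t p(t\mid s,a)V_N(t)\Big).$$

Some stationary policy attains $v$, and $V_N(I)/N\to v$ [Puterman, 1994, Chapter 9]. Since rewards lie in $[0,1]$, we have $V_N\le V_{N+1}\le V_N+1$.

**Definition 2 (Approximate policy existence)** *The input is an MDP, a rational $c\in[0,1]$ and a positive integer $1/\varepsilon$. The answer must be yes if $v\ge c+\varepsilon$ and no if $v<c$. Otherwise either answer is allowed.*

Binary search over the multiples of $\varepsilon$ turns an algorithm for this problem into one that computes $v$ within $\varepsilon$.

### 2.2 Concise Representation of MDPs

We use the representation of Rintanen [2001].

**Definition 3 (Concise MDP)** *A concise MDP consists of Boolean state variables, an initial valuation and a set of operators. An operator (EPSO) has a precondition and a set of effects. An effect has a condition and a list of alternatives, which are sets of literals with probabilities summing to 1. When the operator is applied, each effect whose condition holds independently selects an alternative. The selected literals, which must be consistent, become true. The operator also pays a specified reward if its reward condition holds. All conditions are Boolean circuits. An operator is a PSO if exactly one of its effect conditions holds in each state.*

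With PSOs the number of transitions of a choice is at most the input size. With EPSOs it can be exponential.

### 2.3 Windfalls

Throughout, $K$ is a positive integer.

**Definition 4** *The* windfall *of a transition $e$ is $\sup_N\,(V_N(t_e)-V_N(s_e))$. An MDP has* expected windfalls at most $K$ *if, for all choices $i$ and all $N$,*

$$\sum_{e\in E_i}p_e\max\big(0,\,V_N(t_e)-V_N(s_e)\big)\le K .$$

Both quantities can be bounded by conditions that do not mention rewards. Let $d(s,t)$ be the least expected number of steps in which a policy reaches $t$ from $s$. It may be infinite.

**Definition 5** *An MDP is* $K$-attainable *if $d(s_e,t_e)\le K$ for every transition $e$. It is* $K$-undoable *if $\sum_{e\in E_i}p_e\,d(t_e,s_e)\le K$ for every choice $i$ that has more than one transition.*

Deterministic MDPs are 1-attainable and 1-undoable. MDPs of diameter at most $K$ are $K$-attainable and $K$-undoable.

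**Example 2.1** In the Towers of Hanoi with $n$ discs, let a moved disc land on the intended peg with probability at least $1/2$, and otherwise on another peg where it is allowed. By moving the same disc repeatedly, we see that the MDP is 2-attainable and 2-undoable. Its diameter is at least $2^n-1$. ■

**Example 2.2** Take any deterministic planning problem. Add unreliable shortcuts, each outcome of which could also be reached by at most $K$ of the deterministic operators. The result is $K$-attainable, whatever the probabilities are. One deterministic operator might scrap $2^n$ steps of work, and a shortcut might save one step but scrap the work with probability $2^{-n}$. The risk and the saving then have the same order of magnitude. A planner can neither ignore the rare outcome nor treat it as certain. ■

Our algorithm works under a more general assumption. Large windfalls are permitted if we are told where they may occur, and if they are rare under an optimal policy.

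**Definition 6** *A* $K$-allowance *assigns to every transition $e$ an integer $k_e\ge0$ that is at least the windfall of $e$. In addition, under some optimal stationary policy, the expected long-run average of $k_e$ over the transitions taken must be at most $K$.*

## 3 Complexity Classes and Network Flows

PSPACE and EXP denote deterministic polynomial space and deterministic time $2^{n^{O(1)}}$. EXP equals alternating polynomial space [Chandra *et al.*, 1981]. Our restrictions are promises: an algorithm has to be correct only on inputs that satisfy them, and a hardness reduction has to produce such inputs.

We use the standard composition of space-bounded computations. Suppose that $J$ string functions are each computable in space $\sigma$, and that all strings involved have length $2^{O(\sigma)}$. Then their composition is computable in space $O(J\sigma)$, by recomputing each intermediate bit when it is needed.

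A *network* is a directed multigraph in which each arc has an integer capacity $\mathit{cap}\ge 0$ and an integer cost $\gamma$. For a real function $g$ on the vertices, put

$$F(g)=\sum_{\text{arcs }s\to t}\mathit{cap}\cdot\max\big(0,\,g(t)-g(s)-\gamma\big).$$

We need three known facts.

**(A)** Minimizing $F$ is the linear programming dual of finding a minimum-cost circulation. Shortest-path distances in the residual graph of such a circulation give a minimizer with integer values. For any minimizer $g$, a minimum-cost circulation saturates the arcs with $g(t)-g(s)>\gamma$ and leaves empty those with $g(t)-g(s)<\gamma$. These conditions also certify optimality [Ahuja *et al.*, 1993, Chapter 9].

**(B)** Suppose there are $a$ arcs and all numbers have absolute value at most $C$. A minimum-cost circulation [Chen *et al.*, 2022] and the residual distances [Bernstein *et al.*, 2022] can be computed with high probability in time $a^{1+o(1)}(\log C)^{O(1)}$. The result can be checked by (A), so the same bound holds for the expected time to obtain a correct result.

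**(C)** The existence of a perfect matching in a bipartite graph is decided by uniform circuits of quasi-polynomial size and polylogarithmic depth, and hence in deterministic polylogarithmic space [Fenner *et al.*, 2016].

## 4 Complexity Results

Table 1 gives the results for concise MDPs.

| restriction | PSOs | EPSOs |
|---|---|---|
| windfalls at most $K$ | PSPACE (T14) | PSPACE (T14) |
| $K$-attainable | PSPACE (T14) | PSPACE (T14) |
| expected windfalls at most $K$ | PSPACE (T14) | EXP (T16) |
| $K$-undoable | PSPACE (T14) | EXP (T16) |

Table 1: Approximate policy existence with $K$ and $1/\varepsilon$ in unary. Each problem is complete for the class shown.

We first relate the restrictions to each other and record the common lower bound.

**Lemma 7**

1. *For all $s$, $t$ and $N$, $V_N(t)-V_N(s)\le d(s,t)$. Hence a $K$-attainable MDP has windfalls at most $K$.*
2. *A $K$-undoable MDP has expected windfalls at most $K+1$. So does an MDP in which, for every choice and every $N$, the value of $V_N$ at the successor state has standard deviation at most $K$.*
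3. *If the windfalls are at most $K$, then $k_e=K$ is a $K$-allowance. If the expected windfalls are at most $K$ and every choice has at most $\Delta$ transitions, then $k_e=\lceil K/p_e\rceil$ is a $(K\Delta+1)$-allowance.*

*Proof:* (1) Assume $d(s,t)$ is finite. Go from $s$ to $t$ by a fastest policy, and then act optimally for the remaining steps. If the arrival time is $\tau$, the expected reward from then on is $V_{\max(0,N-\tau)}(t)\ge V_N(t)-\tau$. Now take expectations.

(2) Fix a choice in state $s$, let $t$ be the random successor, and put $X=V_N(t)-V_N(s)$. Then $\mathbb EX\le V_{N+1}(s)-V_N(s)\le1$. This settles choices with one transition. For the others, (1) gives $\max(0,X)\le X+d(t,s)$, which proves the first claim. The second follows from $\max(0,X)\le|X-\mathbb EX|+1$.

(3) The first claim is immediate. In the second, every term of the sum in Definition 4 is at most $K$, so the windfall of $e$ is at most $K/p_e$. Also $\sum_{e\in E_i}p_ek_e\le K\Delta+1$ for every choice $i$. □

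**Lemma 8** *Approximate policy existence is PSPACE-hard for deterministic concise MDPs with PSOs, with $c=\varepsilon=1/2$.*

*Proof:* Take an instance of STRIPS plan existence [Bylander, 1994] and give its operators reward 0. Add an operator that is always applicable, changes nothing, and pays 1 in goal states. Then $v=1$ if a plan exists, and $v=0$ otherwise. □

The next four lemmata develop the algorithm. Fix an explicit MDP, a $K$-allowance, $c$ and $\varepsilon$. Let $M\ge3$ be an integer that bounds $m$, every $k_e$, and a common denominator of the probabilities, the rewards and $c$. Put

$$U=2M^3,\quad W=3M^3,\quad \Lambda=\lceil\log_2W\rceil,\quad \delta=\frac{\varepsilon}{K+4},\quad \beta=\frac\delta8 .$$

Both $1/\delta$ and $1/\beta$ are integers. A *potential* is a function $h:S\to[0,U]$ with $h(t_e)-h(s_e)\le k_e$ for all $e$. The potentials form a convex set that contains 0. Define

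$$z_e(h)=h(s_e)-h(t_e)+k_e+2,\qquad \bar z_i(h)=\sum_{e\in E_i}p_ez_e(h),$$

$$\bar k_i=\sum_{e\in E_i}p_ek_e,\qquad b_i=r_i-c+\bar k_i+2 .$$

For every potential we have $2\le z_e(h)\le W$. Also $1\le b_i\le\bar k_i+3\le2M$. For $i=(s,a)$ and any real function $h$,

$$b_i-\bar z_i(h)=r_i+\sum_{e\in E_i}p_eh(t_e)-h(s)-c. \tag{1}$$

Thus $\bar z_i(h)\ge b_i$ is the usual optimality inequality for average reward $c$, rewritten so that all its terms are positive.

**Lemma 9** *If $v<c$, then some potential $h$ satisfies $\bar z_i(h)\ge b_i$ for all $i$.*

*Proof:* Let $h=(V_0+\dots+V_{N-1})/N$. Since $k_e$ bounds the windfall of $e$, we have $h(t_e)-h(s_e)\le k_e$. Averaging the recursion for the values gives, for $i=(s,a)$,

$$r_i+\sum_{e\in E_i}p_eh(t_e)\le h(s)+V_N(s)/N .$$

Every state is reachable from $I$, so $V_N(s)\le V_N(I)+|S|M$. Hence for large $N$ we have $V_N(s)/N\le c$ for all $s$. By (1), all the required inequalities then hold.

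It remains to bring $h$ into $[0,U]$. Sort its distinct values, shorten to $2M^2$ every larger gap between consecutive values, and move the least value to 0. As $|S|\le M$, the new values lie in $[0,U]$. Differences keep their signs and do not grow in absolute value, so the new function is a potential.

If no transition of choice $i$ crosses a shortened gap, then $\bar z_i$ is unchanged. Suppose that $e\in E_i$ crosses one. It cannot cross upwards, because $k_e\le M$. So it crosses downwards, and the new $z_e$ is at least $2M^2$. Since $p_e\ge1/M$ and the other terms are positive, $\bar z_i\ge2M\ge b_i$. □

Let $w$ be a probability distribution on the transitions. We call a potential $h$ *balanced for $w$* if

$$\sum_e w_e\frac{z_e(h')}{z_e(h)}\le1+2\beta\quad\text{for every potential }h'. \tag{2}$$

This is an approximate form of proportional fairness [Kelly, 1997]. We obtain it by maximizing a piecewise linear version of $\sum_ew_e\ln z_e(h)$, which is a dual network flow problem in the sense of Ahuja *et al.* [2003].

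**Lemma 10** *Let $D=5mW/\beta$, and suppose we are given integers $\omega_e$ with $Dw_e\le\omega_e\le Dw_e+2$. A potential balanced for $w$ is obtained from any integer minimizer of $F$ for a network with $O(m\Lambda/\beta)$ arcs and numbers of absolute value $(M/\beta)^{O(1)}$.*

*Proof:* Define breakpoints $\tau_0=1$ and $\tau_{l+1}=\tau_l+\beta\lfloor\tau_l\rfloor$, stopping at the first one above $W$. They are multiples of $\beta$, and consecutive ratios lie in $[1+\beta/2,\,1+\beta]$. So there are $O(\Lambda/\beta)$ of them.

Let $\psi_e$ be a continuous function with slope $\lceil\omega_e/\tau_l\rceil$ on $[\tau_l,\tau_{l+1}]$. It is concave. If $z\le W$ lies in a piece of slope $\sigma$, then

$$Dw_e\le\sigma z\le(1+\beta)\omega_e+W. \tag{3}$$

Summed over $e$, the right-hand sides give at most

$$(1+\beta)(D+2m)+mW\le(1+2\beta)D. \tag{4}$$

Let $h$ maximize $\sum_e\psi_e(z_e(h))$ over the potentials, and let $h'$ be any potential. The one-sided derivative at $h$ in the direction $h'-h$ is at most 0. It equals $\sum_e\sigma_e(z_e(h')-z_e(h))$, where $\sigma_e$ is the slope of a piece containing $z_e(h)$. By (3) and (4),

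$$D\sum_ew_e\frac{z_e(h')}{z_e(h)}\le\sum_e\sigma_ez_e(h')\le\sum_e\sigma_ez_e(h)\le(1+2\beta)D .$$

Hence $h$ is balanced.

We now express the maximization by a network. For $l\ge1$, let $\mathit{cap}_{e,l}$ be the decrease of the slope of $\psi_e$ at $\tau_l$, taking the slope after the last breakpoint to be 0. Up to an additive constant,

$$\psi_e(z)=-\sum_{l\ge1}\mathit{cap}_{e,l}\max(0,\tau_l-z).$$

For each $e$ and $l$, create a *slope arc* $s_e\to t_e$ with capacity $\mathit{cap}_{e,l}$ and cost $(k_e+2-\tau_l)/\beta$. For these arcs, $\sum_e\psi_e(z_e(h))$ is a constant minus $\beta F(h/\beta)$. Let $F_0=F(0)$.

Add a vertex $o$ and the following *constraint arcs*, each of capacity $F_0+1$:

- $s_e\to t_e$ with cost $k_e/\beta$, for every transition $e$;
- $s\to o$ with cost 0 and $o\to s$ with cost $U/\beta$, for every state $s$.

Let $g$ be an integer minimizer of $F$ for the whole network, shifted so that $g(o)=0$. A constraint arc that contributed to $F(g)$ would contribute more than $F(0)=F_0$. So none does, which says exactly that $\beta g$ is a potential. By (A), $g$ minimizes $F$ over all real functions. Therefore $\beta g$ is the required maximizer. □

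**Lemma 11** *For the network of Lemma 10, an integer minimizer of $F$ can be computed deterministically in space polylogarithmic in $M/\beta$.*

*Proof:* We reduce the problem to minimum cut, following Ishikawa [2003]. Put $Y=U/\beta$. It suffices to drop $o$ and minimize over $g:S\to\{0,\dots,Y\}$.

Create a vertex $(s,l)$ for each state $s$ and each $1\le l\le Y$. Let $(s,l)$ denote the source when $l\le0$ and the sink when $l>Y$. Add arcs $(s,l+1)\to(s,l)$ of capacity $F_0+1$ for $1\le l<Y$. The cuts that avoid these arcs correspond to the functions $g$, with $(s,l)$ on the source side if and only if $l\le g(s)$.

For each network arc $s\to t$ of cost $\gamma$, add arcs $(t,l)\to(s,l-\gamma)$ of the same capacity for $\gamma<l\le Y$. Such an arc is cut if and only if $g(s)+\gamma<l\le g(t)$. Hence the cut corresponding to $g$ has value $F(g)$. The cut for $g=0$ has value $F_0$, so every minimum cut corresponds to a minimizer.

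Replace each arc by parallel arcs of capacity 1. The graph has size $(M/\beta)^{O(1)}$. Its minimum cut value is the greatest number $f$ of arc-disjoint paths from the source to the sink. Whether $f$ such paths exist is a bipartite matching question [Chandra *et al.*, 1984], as follows.

On the left, take a copy of every arc and $f$ start tokens. On the right, take a copy of every arc and $f$ end tokens. Join each left arc to its own right copy and to the arcs that begin where it ends. Join the start tokens to the arcs leaving the source, and the arcs entering the sink to the end tokens. Following a perfect matching from the start tokens traces $f$ arc-disjoint walks to the sink. Conversely, $f$ such paths give a perfect matching in which the unused arcs are matched to themselves.

By (C), minimum cut values are therefore computable in polylogarithmic space. The intersection of the source sides of all minimum cuts is itself the source side of a minimum cut. A vertex belongs to it if and only if adding a unit arc from that vertex to the sink increases the minimum cut value. These tests determine a minimizer. □

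The algorithm runs for $J=80\Lambda^3/\delta^2$ rounds with step size $\alpha=\delta/(20\Lambda^2)$. It starts from $h^0=0$. Once $h^j$ is known, put

$$\ell_i^j=\ln\frac{\bar z_i(h^j)}{b_i},\qquad u_e^j=\frac{z_e(h^j)}{\bar z_i(h^j)}\quad(e\in E_i).$$

Both $\ell^j_i$ and $\ln u_e^j$ lie in $[-\Lambda,\Lambda]$, and $\sum_{e\in E_i}p_eu^j_e=1$. Round $j=1,\dots,J$ has three steps.

1. Let $x^j$ be the distribution on choices with $x_i^j$ proportional to $\exp\big(-\alpha(\ell_i^1+\dots+\ell_i^{j-1})\big)$.
2. Let $w^j$ be the distribution on transitions with $w_e^j=x_i^j\,p_e\,u_e^{j-1}$ for $e\in E_i$.
3. Let $h^j$ be a potential balanced for $w^j$.

Step 1 is the multiplicative weights rule [Arora *et al.*, 2012], which emphasizes violated inequalities. Step 2 emphasizes the outcomes that were most costly under the previous potential.

At the end, let $\bar h=(h^1+\dots+h^J)/J$. The algorithm answers no if

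$$\bar z_i(\bar h)\ge(1-\delta)b_i\quad\text{for all }i, \tag{5}$$

and yes otherwise. For the analysis, define

$$\rho_e=\frac1J\sum_{j=1}^J\frac{w_e^j}{z_e(h^j)},\qquad \lambda_i=\min_{e\in E_i}\frac{\rho_e}{p_e}.$$

**Lemma 12** *If (5) fails, then $\sum_i\lambda_ib_i>1+2\beta$.*

*Proof:* For each $i$, fix a transition $e\in E_i$ that attains the minimum in $\lambda_i$, and put $a_i^j=\ln u_e^j$. Substituting the definitions gives

$$\lambda_ib_i=\frac1J\sum_{j=1}^Jx_i^j\exp\big(-\ell_i^j+a_i^{j-1}-a_i^j\big).$$

Apply $\exp(y)\ge1+y$ and sum over $i$. Writing $\langle\cdot,\cdot\rangle$ for the inner product over choices, we get

$$\sum_i\lambda_ib_i\ \ge\ 1-\frac1J\sum_j\langle x^j,\ell^j\rangle-\frac1J\sum_j\langle x^j,a^j-a^{j-1}\rangle. \tag{6}$$

The last sum nearly telescopes. Each ratio $x_i^{j+1}/x_i^j$ lies between $\exp(-2\alpha\Lambda)$ and $\exp(2\alpha\Lambda)$, and $2\alpha\Lambda\le1$. So $\|x^{j+1}-x^j\|_1\le4\alpha\Lambda$. Summation by parts gives

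$$\sum_j\langle x^j,a^j-a^{j-1}\rangle=\langle x^J,a^J\rangle-\langle x^1,a^0\rangle+\sum_{j=1}^{J-1}\langle x^j-x^{j+1},a^j\rangle\le2\Lambda+4J\alpha\Lambda^2. \tag{7}$$

For the other sum, let $Z_j=\sum_i\exp\big(-\alpha(\ell_i^1+\dots+\ell_i^j)\big)$. Then $\ln Z_0\le\ln m\le\Lambda$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$\ln\frac{Z_j}{Z_{j-1}}=\ln\sum_ix_i^j\exp(-\alpha\ell_i^j)\le-\alpha\langle x^j,\ell^j\rangle+\alpha^2\Lambda^2 .$$

Let $i$ be a choice for which (5) fails. The function $\bar z_i$ is affine and the logarithm is concave, so

$$\frac1J\sum_j\ell_i^j\le\ln\frac{\bar z_i(\bar h)}{b_i}<-\delta .$$

Hence $\ln Z_J>\alpha\delta J$. Summing the bounds on $\ln(Z_j/Z_{j-1})$ now gives

$$-\frac1J\sum_j\langle x^j,\ell^j\rangle>\delta-\frac{\Lambda}{\alpha J}-\alpha\Lambda^2. \tag{8}$$

By (6), (7) and (8),

$$\sum_i\lambda_ib_i>1+\delta-\frac\Lambda{\alpha J}-5\alpha\Lambda^2-\frac{2\Lambda}J .$$

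Each subtracted term is at most $\delta/4$, and $\delta/4=2\beta$. □

**Theorem 13** *Let an explicit MDP with $m$ transitions be given together with a $K$-allowance, and let $M$ be as above. Approximate policy existence reduces to $O((K/\varepsilon)^2\log^3M)$ minimum-cost flow problems. It can be solved deterministically in space $(K\log M/\varepsilon)^{O(1)}$, and by a randomized algorithm in expected time $m^{1+o(1)}(K\log M/\varepsilon)^{O(1)}$.*

*Proof:* Suppose the answer is no. By (1) and (5), every choice $i=(s,a)$ satisfies

$$r_i+\sum_{e\in E_i}p_e\bar h(t_e)-\bar h(s)\le c+\delta(\bar k_i+3).$$

Sum this over $N$ steps of the optimal policy in Definition 6, take expectations, and divide by $N$. The terms in $\bar h$ telescope. In the limit we get $v\le c+\delta(K+3)<c+\varepsilon$, so the answer is allowed.

Suppose the answer is yes, and assume that $v<c$. Take the potential $h$ of Lemma 9. Averaging (2) over the rounds gives

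$$1+2\beta\ge\sum_e\rho_ez_e(h)\ge\sum_i\lambda_i\bar z_i(h)\ge\sum_i\lambda_ib_i .$$

This contradicts Lemma 12. So $v\ge c$, and the answer is again allowed.

We turn to the resources. The values of each $h^j$ are multiples of $\beta$ in $[0,U]$, and the real weights $w^j$ are defined exactly by $h^0,\dots,h^{j-1}$. To obtain $\omega_e$, evaluate $Dw_e^j$ within $1/2$, add $1/2$ and round up. This needs only sums, quotients, logarithms and exponentials of numbers with $J^{O(1)}$ bits. Rounding errors do not accumulate, because the analysis applies to any sequence of balanced potentials. The test (5) is an exact rational computation.

The time bound follows from Lemma 10 and (B). By Lemma 11, appending $h^j$ to the list $h^0,\dots,h^{j-1}$ takes deterministic space $J^{O(1)}$. Composing the $J$ rounds gives the space bound. □

**Theorem 14** *Let $K$ and $1/\varepsilon$ be given in unary. Approximate policy existence is PSPACE-complete for each of the following classes of concise MDPs.*

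1. *MDPs with EPSOs that have windfalls at most $K$, and the subclass of $K$-attainable ones.*
2. *MDPs with PSOs that have expected windfalls at most $K$, and MDPs with PSOs that are $K$-undoable.*
3. *MDPs with EPSOs given together with a circuit that computes a $K$-allowance in binary.*

*In every case hardness holds already for PSOs.*

*Proof:* Hardness follows from Lemma 8, since deterministic MDPs are 1-attainable and 1-undoable.

For membership, the explicit MDP can be produced in polynomial space. Each transition probability is a sum over the combinations of alternatives, and reachability from $I$ is decidable in polynomial space by Savitch's theorem. The product of all denominators in the input is a common denominator.

In case 3 the allowance is given. In cases 1 and 2, Lemma 7 supplies an allowance whose bound is polynomial in $K$ and the input size. In case 2 this uses the fact that a choice has only polynomially many transitions. In all cases $\log M$ is polynomial. Composing the construction of the explicit MDP with the algorithm of Theorem 13 takes polynomial space. □

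By Lemma 7, case 2 also covers PSOs when the variance of the value over the outcomes of each choice is polynomially bounded.

If the allowances bound actual travel times, the flows also describe a policy. This applies to $K$-attainable MDPs with $k_e=K$. It applies to $K$-undoable MDPs with $k_e=\lceil(K+1)/p_e\rceil$, because the action can be tried and undone until $e$ occurs. To *enforce* $e$ means to run a fastest policy from $s_e$ until $t_e$ is reached.

**Theorem 15** *In Theorem 13, suppose that every state is reachable from every other, and that $k_e\ge d(s_e,t_e)$ for all $e$. If the answer is yes, then minimum-cost circulations for the $J$ networks determine a randomized policy with average reward greater than $c$. The policy is composed of single actions and enforcements.*

*Proof:* Consider round $j$. Let $D\phi_e$ be the total flow on the slope arcs of $e$, and $D\mu_e$ the flow on its constraint arc. The values of $h^j$ differ by at most $|S|M<U$, so by (A) no flow passes through $o$. Thus $\phi+\mu$ is a circulation on the transitions.

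Also by (A), $\mu_e>0$ only if $z_e(h^j)=2$, and $D\phi_e$ lies between the one-sided slopes of $\psi_e$ at $z_e(h^j)$. Hence (3) gives $\phi_e\ge w_e^j/z_e(h^j)$. Potential differences sum to zero over a circulation, so (3) and (4) also give

$$\sum_e\phi_e(k_e+2)+\sum_e\mu_ek_e=\sum_e\phi_ez_e(h^j)+\sum_e\mu_e\big(z_e(h^j)-2\big)\le1+2\beta .$$

From now on let $\phi$ and $\mu$ denote the averages over the rounds, so that $\phi_e\ge\rho_e$. Put $\lambda_i'=\min_{e\in E_i}\phi_e/p_e\ge\lambda_i$, and $\nu_e=\phi_e+\mu_e-\lambda_i'p_e\ge0$ for $e\in E_i$. By Lemma 12,

$$\sum_i\lambda_i'(\bar k_i+2)+\sum_e\nu_ek_e\le1+2\beta<\sum_i\lambda_i'b_i .$$

Therefore

$$\sum_i\lambda_i'(r_i-c)>\sum_e\nu_ek_e. \tag{9}$$

In state $s$, let the policy take a choice $i$ of $s$ or enforce a transition $e$ leaving $s$, with probabilities proportional to $\lambda_i'$ and $\nu_e$. Because $\phi+\mu$ is a circulation, these weights form an invariant measure of the resulting Markov chain. Its support splits into recurrent classes, and (9) holds for the sums over one of these classes.

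The policy first moves to that class, which it can do with probability 1. Enforcing $e$ takes at most $k_e$ expected steps and gives nonnegative reward. With sums taken over the class, the average reward is therefore at least

$$\frac{\sum_i\lambda_i'r_i}{\sum_i\lambda_i'+\sum_e\nu_ek_e}.$$

This exceeds $c$, by (9) and $c\le1$. □

It remains to show that case 2 of Theorem 14 does not extend to EPSOs unless PSPACE equals EXP. We use the arithmetization behind IP = PSPACE [Shamir, 1992], in the form given by Shen [1992]. Fortnow and Lund [1993] and Goldwasser *et al.* [2008] applied such protocols with space-bounded verifiers. The additional point here is that rewards stay low even if the prover may reject the verifier's coins and ask for new ones.

**Theorem 16** *Approximate policy existence with $c=\varepsilon=1/4$ is EXP-complete for 1-undoable concise MDPs with EPSOs. These MDPs have expected windfalls at most 2.*

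*Proof:* Membership holds for all concise MDPs [Rintanen, 2001, Theorem 11], and the last claim is Lemma 7. For hardness, fix an alternating machine that uses polynomial space and halts within exponentially many steps. Fix also an input.

*A program for the machine.* We describe the computation by a program over polynomially many Boolean registers $y_1,\dots,y_n$ with initial contents $y^0$. The instructions are $\exists y_j$, $\forall y_j$ and $y_j:=\neg(y_k\wedge y_l)$.

The registers hold a configuration, two move bits and scratch values. Register $y_1$ tells whether the configuration is accepting. One block of polynomial length picks the two move bits by $\exists$ and $\forall$, and computes the next configuration from the bit of the player whose turn it is. Halting configurations do not change. The program repeats this block exponentially many times. The input is accepted if and only if the existential player can force $y_1=1$ at the end.

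After every instruction insert the instructions $\mathrm{Lin}\,y_1,\dots,\mathrm{Lin}\,y_n$, which have no effect on Boolean values. Number all instructions $0,\dots,T-1$. Instruction $i$ is computable from $i$ in polynomial time.

*Polynomials for the program.* Let $\kappa$ be the least number of the form $2\cdot3^u$ with $2^\kappa\ge24L$, where $L=T(4\kappa+3)+1$. Then $\kappa=O(\log T)$. We work in the field with $2^\kappa$ elements, given by the irreducible polynomial $X^\kappa+X^{\kappa/2}+1$ [van Lint, 1999, Theorem 1.1.28].

Define polynomials backwards, starting from $P_T(y)=y_1$. If instruction $i$ acts on $y_j$, let $q_{i,y}(X)$ be $P_{i+1}(y)$ with $y_j$ replaced by $X$. Put $P_i(y)=\Phi_i(y,q_{i,y})$, where

$$\Phi_i(y,q)=\begin{cases}1-(1-q(0))(1-q(1))&\text{for }\exists y_j,\\ q(0)\,q(1)&\text{for }\forall y_j,\\ q(1-y_ky_l)&\text{for }y_j:=\neg(y_k\wedge y_l),\\ (1-y_j)\,q(0)+y_j\,q(1)&\text{for }\mathrm{Lin}\,y_j.\end{cases}$$

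On Boolean points, $P_i$ is the truth value of the remaining game. So $P_0(y^0)$ is 1 if the input is accepted, and 0 otherwise.

The instruction $\mathrm{Lin}\,y_j$ makes the degree in $y_j$ at most 1 and raises no other degree. Every other instruction is therefore applied to a multilinear polynomial. It follows that every $P_i$ has degree at most 3 in each variable.

*The MDP.* A state records a *claim* $(i,y,\theta)$, which is true if $P_i(y)=\theta$. The initial claim is $(0,y^0,1)$. While $i<T$, the following round is played, where $y_j$ is the register of instruction $i$.

1. In $4\kappa$ steps the agent writes the bits of a polynomial $q$ of degree at most 3.
2. One step checks whether $\Phi_i(y,q)=\theta$. If not, the MDP returns to its initial state.
3. The action *draw* fills a cleared register $\xi$ with $\kappa$ independent fair bits.
4. The agent takes *undo*, which restores the state before the draw, or *proceed*, which moves to the claim $(i+1,\,y[j:=\xi],\,q(\xi))$ and clears $q$ and $\xi$.

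When $i=T$, one step checks whether $\theta=y_1$. If so, a payoff phase of $L$ steps with reward 1 follows. In both cases the MDP then restarts from its initial state. All other rewards are 0.

Each deterministic action is computed by a circuit of polynomial size, and so is an EPSO with two conditional effects per variable. The draw is an EPSO with $\kappa$ independent random effects. It is the only probabilistic action, so the MDP is 1-undoable.

*Correctness.* If the input is accepted, the agent always writes $q_{i,y}$ and proceeds. All claims are true, and $L$ steps of reward 0 alternate with $L$ steps of reward 1. Hence $v\ge1/2$.

Suppose the input is rejected, so that the initial claim is false. Call a draw *lucky* if $q\ne q_{i,y}$ but $q(\xi)=q_{i,y}(\xi)$. Given any history, a draw is lucky with probability at most $3/2^\kappa$.

If the claim is false and the check in step 2 succeeds, then $q\ne q_{i,y}$. The next claim is then false unless the draw was lucky. A payoff phase requires a true final claim, so each payoff phase is preceded by its own lucky draw. The expected reward of any policy in $N$ steps is therefore at most $L\cdot3N/2^\kappa\le N/8$. Hence $v\le1/8$. □

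**Corollary 17** *For concise MDPs with EPSOs and windfalls at most $K$, approximate policy existence is EXP-complete if $K$ is given in binary and $\varepsilon=1/4$. It is also EXP-complete if $K=1$ and $1/\varepsilon$ is given in binary.*

*Proof:* In the MDP above, repeated drawing and undoing reaches any given outcome within $2^{\kappa+1}$ expected steps. By Lemma 7 the windfalls are at most $2^{\kappa+1}$. For the second claim, divide the rewards, $c$ and $\varepsilon$ by this number. □

## 5 Conclusions

We have given one answer to the request for useful average-reward planning problems in PSPACE. With full observability, rewards in $[0,1]$ and polynomially bounded windfalls, approximation within an inverse polynomial error has the complexity of classical planning. No bound on losses is needed. For PSOs, a polynomial bound on expected windfalls suffices. For EPSOs, good and bad luck play different roles: in Theorem 16 no random outcome sets the agent back by more than one step, and rare lucky outcomes alone make the problem EXP-hard.

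The results have limits. The restrictions are promises that the algorithm does not verify. Policies are constructed only under the extra assumptions of Theorem 15, and relative to routines that enforce single transitions. A finite windfall bound also implies that no transition raises the optimal average reward. It therefore permits avoidable dead ends, but excludes unavoidable lotteries between recurrent classes of different value. Finally, approximation under partial observability is undecidable in general [Madani *et al.*, 2003], and EXP-complete for explicit revealing POMDPs [Asadi *et al.*, 2026]. It is open whether the reduction to network flows has a useful counterpart in that setting.

## References

[Ahuja *et al.*, 1993] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[Ahuja *et al.*, 2003] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 49(7):950–964, 2003.

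[Arora *et al.*, 2012] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[Asadi *et al.*, 2026] A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.

[Bernstein *et al.*, 2022] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *Proceedings of FOCS*, 2022.

[Bourel *et al.*, 2020] H. Bourel, O.-A. Maillard, and M. S. Talebi. Tightening exploration in upper confidence reinforcement learning. In *Proceedings of ICML*, 2020.

[Bylander, 1994] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69(1-2):165–204, 1994.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

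[Chandra *et al.*, 1984] A. K. Chandra, L. J. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM Journal on Computing*, 13(2):423–439, 1984.

[Chen *et al.*, 2022] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

[Csiszár and Tusnády, 1984] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.

[Fenner *et al.*, 2016] S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *Proceedings of STOC*, 2016.

[Fortnow and Lund, 1993] L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113(1):55–73, 1993.

[Goldwasser *et al.*, 2008] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. In *Proceedings of STOC*, 2008.

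[Ishikawa, 2003] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

[Jin and Sidford, 2020] Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. In *Proceedings of ICML*, 2020.

[Kelly, 1997] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8(1):33–37, 1997.

[Littman, 1997] M. L. Littman. Probabilistic propositional planning: representations and complexity. In *Proceedings of AAAI*, pages 748–754, 1997.

[Littman *et al.*, 1998] M. L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.

[Madani *et al.*, 2003] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147(1-2):5–34, 2003.

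[Maillard *et al.*, 2014] O.-A. Maillard, T. A. Mann, and S. Mannor. "How hard is my MDP?" The distribution-norm to the rescue. In *Proceedings of NIPS*, 2014.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Pineda and Zilberstein, 2019] L. Pineda and S. Zilberstein. Probabilistic planning with reduced models. *Journal of Artificial Intelligence Research*, 65:271–306, 2019.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[Rintanen, 2001] J. Rintanen. Complexity of probabilistic planning under average rewards. In *Proceedings of IJCAI*, 2001.

[Shamir, 1992] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.

[Shen, 1992] A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 39(4):878–880, 1992.

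[van Lint, 1999] J. H. van Lint. *Introduction to Coding Theory*. Springer, third edition, 1999.

[Wang, 2017] M. Wang. Primal-dual π learning: sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.

[Yoon *et al.*, 2007] S. Yoon, A. Fern, and R. Givan. FF-Replan: a baseline for probabilistic planning. In *Proceedings of ICAPS*, 2007.
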